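# THE NUMBER OF RUNNING SUMS NEEDED FOR SEQUENTIAL ESTIMATION OF A MULTIPLE REGRESSION FUNCTION AT A POINT UNDER ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations, received in this order, with $X_j\in R^p$ and $Y_j=m(X_j)+\varepsilon_j$. The sequence $X_1,\dots,X_n$, which may be fixed or random, is called the design. One of two conditions will be placed on the errors:

(1.1) given the design, the $\varepsilon_j$ are uncorrelated, with mean $0$ and variance at most $1$;

(1.2) the $\varepsilon_j$ are independent $N(0,1)$ variables, independent of the design.

Fix $\beta>0$, and let $r$ be the integer with $r<\beta\le r+1$. The regression function belongs to the Hölder ball $\mathcal H=\{g:\|g\|\le1\}$, where

$$\|g\|=\max\Big\{\max_{0\le i\le r}\sup_y|D^ig(y)|,\ \sup_{y\ne y'}\frac{|D^rg(y)-D^rg(y')|}{|y-y'|^{\beta-r}}\Big\}\tag{1.3}$$

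and $|D^ig(y)|$ is the operator norm of the $i$-th derivative. The quantity to be estimated is $m(x)$ at one given point $x$. Both $\beta$ and $n$ are known. The risk of an estimate $T$ is

$$R(T)=\sup_{m\in\mathcal H}\big\{E[(T-m(x))^2\mid X_1,\dots,X_n]\big\}^{1/2}.$$

When the whole sample is available, the attainable risk is governed by

$$\omega_n=\sup\Big\{g(x): g\in\mathcal H,\ \sum_{j=1}^ng(X_j)^2\le1\Big\},\qquad n^{-1/2}\le\omega_n\le1;\tag{1.4}$$

see Donoho (1994). Indeed, Lemma A below gives a non-sequential linear estimate $m_n^*$ with $R(m_n^*)\le\sqrt2\,\omega_n$ for every design. Under (1.2), testing $g$ against $-g$ shows that every estimate has $R(T)\ge c\,\omega_n$. Thus $R(T)/\omega_n$ measures what $T$ loses against the best use of the full sample.

Following the density estimate of Yamato (1971), Ahmad and Lin (1976) introduced

$$\hat m(x)=\sum_{j=1}^na_j^{-p}\,Y_j\,\mathcal K\Big(\frac{x-X_j}{a_j}\Big)\Big/\sum_{j=1}^na_j^{-p}\,\mathcal K\Big(\frac{x-X_j}{a_j}\Big).\tag{1.5}$$

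Each observation adds a term to two running sums and may then be discarded. Ahmad and Lin argued that, for a smooth design density positive at $x$, this estimate behaves like its non-sequential counterpart. Later work gave distribution-free consistency for related estimates (Devroye and Wagner (1980), Walk (2001)) and optimal rates for regular designs (Gu and Lafferty (2012)).

Zhang and Simon (2022) and Quan and Lin (2024) proved lower bounds on the memory of one-pass regression estimates. Those bounds concern the entire function and reflect the space needed to describe it. They put no restriction on the estimation of a single number $m(x)$.

We ask whether, in general, a few running sums can replace the sample. Two classes of procedures will be considered.

A *sequential estimate of order $k$* is any function of the design and of $S_n\in R^k$, where

$$S_0=0,\qquad S_j=A_jS_{j-1}+B_jY_j,\tag{1.6}$$

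and the matrix $A_j$ and the vector $B_j$ are functions of $X_1,\dots,X_j$. The estimate (1.5) has order one, and recursive local polynomial estimates have bounded order.

A *$b$-bit recursion* carries a state $M_j\in\{0,1\}^b$, obtained from $(j,M_{j-1},X_j,Y_j)$ by an arbitrary measurable rule, possibly randomized. Its estimate is a function of $M_n$.

For $p\ge2$ and $\beta>1$ put

$$\Lambda(n,k)=\max\Big\{1,\ \big(n^{1/2}k^{-\beta/(p-1)}\big)^{\frac{\beta-1}{2\beta-1}}\Big\},\qquad k_n^*=n^{\min\{1,\,(p-1)/(2\beta)\}}.\tag{1.7}$$

In Section 2 we construct, for every $k$ above a constant, an estimate that stores $k$ numbers and has $R(T)\le C\Lambda(n,k)\omega_n$ for every design. In Section 3 we show that, for normal errors and $k\le(1-\alpha)n$ with $\alpha>0$ fixed, every sequential estimate of order $k$ loses this factor on some design. Hence *a loss bounded over all designs requires, and is achieved with, a number of running sums of the order of $k_n^*$*.

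For $\beta=2$ this number is $n^{1/4}$, $n^{1/2}$, $n^{3/4}$ when $p=2,3,4$, and it is $n$ when $p\ge5$. If $p>2\beta+1$, even $0.99n$ sums lose a power of $n$. By contrast, (1.5) itself suffices when $\beta\le1$, and a power of $\log n$ sums suffice when $p=1$.

Section 4 shows that the obstruction is due neither to linearity nor to an unfavourable order of arrival. For a random sample with an unknown, unrestricted design density and normal errors, every recursion with bounded loss needs $ck_n^*$ bits, while $Ck_n^*\log n$ bits are enough. To our knowledge, no polynomial lower bound on memory was known for the value of a Hölder regression function at one point in fixed dimension.

The letters $c,C$ denote positive constants depending only on $p$ and $\beta$, unless stated otherwise. We fix a smooth function $\psi$ with $0\le\psi\le1$, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$. If $h\le1$ and the points $y_i$ are at mutual distance at least $h$, then by scaling

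$$\Big\|h^\beta\sum_iv_i\,\psi\big((\cdot-y_i)/h\big)\Big\|\le C\max_i|v_i|.\tag{1.8}$$

We shall also need a standard duality result from optimal recovery.

**LEMMA A.** *Let $\Theta$ be a convex symmetric subset of a vector space, $G$ a linear functional, and $F$ a linear map into a Euclidean space. Suppose that $|G\vartheta|\le\Omega$ whenever $\vartheta\in\Theta$ and $|F\vartheta|\le1$. Then*

$$\min_w\Big\{|w|^2+\sup_{\vartheta\in\Theta}(G\vartheta-w'F\vartheta)^2\Big\}\le2\Omega^2.\tag{1.9}$$

**PROOF.** On the span of $\Theta$ we have $|G\vartheta|\le\Omega(\|\vartheta\|_\Theta+|F\vartheta|)$, where $\|\cdot\|_\Theta$ is the gauge of $\Theta$. By the Hahn–Banach theorem, $G=G_1+w'F$ with $|G_1|\le\Omega\|\cdot\|_\Theta$ and $|w|\le\Omega$. $\square$

The minimizer in (1.9) is unique. The choice $\Theta=\mathcal H$, $Gg=g(x)$, $Fg=(g(X_j))_j$ gives the estimate $m_n^*=\sum w_jY_j$.

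## 2. A sequential estimate for arbitrary designs.

In this section $x=0$ and (1.1) holds. We first tune the estimate (1.5). This settles the case $\beta\le1$ (Theorem 1) and supplies a pilot estimate for the main construction (Theorem 2).

Let $\mathcal K$ be uniform on the closed unit ball. Put

$$a_j=(1+N_{j-1})^{-1/(2\beta)},\qquad N_j=\#\{i\le j:|X_i|\le a_i\},\qquad a_*=a_{n+1},\tag{2.1}$$

and let $\hat m=0$ if $N_n=0$. Bandwidths and rates based on local counts were used for non-sequential estimates by Delattre and Gaïffas (2011).

**LEMMA 1.** *With these choices write $\hat m=\sum\lambda_jY_j$. For every design and every $m\in\mathcal H$,*

$$\Big|\sum\lambda_jm(X_j)-m(0)\Big|\le C_0a_*^{\min(\beta,1)},\qquad\sum\lambda_j^2\le Ca_*^{2\beta},\qquad\omega_n\ge ca_*^\beta.$$

**PROOF.** Let $N=N_n$. The first two bounds are trivial if $N=0$. Otherwise, the $i$-th observation to fall in its window lies within $i^{-1/(2\beta)}$ of the origin. Its weight is proportional to $i^{p/(2\beta)}$, and hence is at most $C/N$. Therefore $\sum\lambda_j^2\le C/N$, and the bias is at most

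$$\frac CN\sum_{i\le N}i^{-\min(\beta,1)/(2\beta)}\le C_0a_*^{\min(\beta,1)}.$$

Every design point within distance $a_*$ of the origin fell in its window, so there are at most $N\le a_*^{-2\beta}$ such points. By (1.8), the function $ca_*^\beta\psi(\cdot/a_*)$ is admissible in (1.4). $\square$

The first theorem follows at once.

**THEOREM 1.** *If $\beta\le1$ and (1.1) holds, the estimate (1.5) with the uniform kernel and the bandwidths (2.1) satisfies $R(\hat m)\le C\omega_n$ for every $n$ and every design.*

For $\beta>1$ we use a geometric fact: at a suitable scale, a smooth function can be small only on a set of dimension $p-1$. The scale is a stopping scale of the kind used by Fefferman (2005). Part (b) below is a variant of the theorem of Yomdin (1984) on the zeros of nearly polynomial functions. Dyadic cubes are taken half-open.

**LEMMA 2.** *Let $g\in\mathcal H$, $g(0)\ne0$, $\Lambda\ge1$, and*

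$$\delta=\max_{0\le i\le r}\big(|D^ig(0)|/\Lambda\big)^{1/(\beta-i)}.\tag{2.2}$$

*There is a constant $c_0$ such that the following hold for $0<\sigma\le c_0\delta$.*

*(a) $\|g\,\psi(\cdot/\sigma)\|\le C\Lambda(\delta/\sigma)^\beta$.*

*(b) Let $A\ge1$. A dyadic cube of side $s$ in $[-\sigma,\sigma)^p$ has at most $C(A)(s/\ell)^{p-1}$ dyadic subcubes of side $\ell$ that meet the set $\{|g|\le A\ell^\beta\}$. Here $C(A)$ depends only on $A,p,\beta$.*

**PROOF.** Note that $\delta\le1$. Choose $\eta\le1/2$ with $2\eta+\eta^{\beta-r}\le1/4$. For $|y|\le\eta\delta$ and $0\le j\le r$, Taylor's formula gives

$$|D^jg(y)-D^jg(0)|\le\sum_{i=j+1}^r\Lambda\delta^{\beta-i}|y|^{i-j}+|y|^{\beta-j}\le\tfrac14\Lambda\delta^{\beta-j}.\tag{2.3}$$

Take $c_0\le\eta$. On the unit ball, the function $g(\sigma\,\cdot)/(\Lambda\delta^\beta)$ has derivatives of orders $0,\dots,r$ bounded by $2$, and its $r$-th derivative has Hölder constant at most $1$. Its product with $\psi$ therefore has norm at most $C$. Undoing the dilation multiplies the norm by at most $\sigma^{-\beta}$. This proves (a).

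For (b), write $Z=\{|g|\le A\ell^\beta\}$, and let $i$ attain the maximum in (2.2). If $i=0$, then $|g|\ge\frac34\delta^\beta$ on the cube by (2.3), provided $c_0$ is small. The cube can then meet $Z$ only if $s/\ell\le\delta/\ell\le(2A)^{1/\beta}$, and the assertion is trivial.

Suppose that $i\ge1$, and put $D=|D^ig(0)|=\Lambda\delta^{\beta-i}$. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal. After changing the sign of $g$ if necessary, there is thus a unit vector $e$ with $D^ig(0)[e,\dots,e]=D$. Choose a basis of unit vectors $e_1,\dots,e_p$ within $1/(4r)$ of $e$, congruent to a fixed basis depending only on $p$ and $r$. We take partial derivatives in this basis. By multilinearity and (2.3), *every* partial derivative of order $i$ is at least $D/2$ on the ball $|y|\le\eta\delta$.

Cover the given cube by a block of $L^p$ cells of the lattice generated by $\ell e_1,\dots,\ell e_p$, with $L\le Cs/\ell$. For small $c_0$ the block lies in that ball. It contains at most $CL^{p-1}$ lattice lines. Since each cell meets a bounded number of dyadic cubes of side $\ell$, it is enough to count the cells that meet $Z$.

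Consider the family consisting of $g-A\ell^\beta$, $g+A\ell^\beta$ and all partial derivatives of $g$ of orders $1,\dots,i$. By Rolle's theorem, each member has at most $i$ zeros on each lattice line of the block. Call a cell *regular* if no member vanishes on any of its closed edges. All but $CL^{p-1}$ cells are regular.

On a regular cell no member vanishes at all. This is known for the derivatives of order $i$. If it holds for order $j+1$, then each member of order $j$ is monotone in each coordinate on the cell, and so attains its extreme values at vertices. Its values at the vertices have a common sign, because the edges form a connected set. Downward induction proves the claim.

In particular, a regular cell that meets $Z$ has all its vertices in $Z$. Suppose that a lattice line has more than $iJ$ vertices in $Z$, where $J$ is a positive integer. Select $i+1$ of them at mutual distances at least $J\ell$. Bounding the $i$-th divided difference of $g$ at these points from below and from above, we obtain

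$$\frac{\ell^{\beta-i}}{2\,i!}\le\frac D{2\,i!}\le\frac{(i+1)A\ell^\beta}{(J\ell)^i}.$$

Hence $J\le CA$. So at most $CAL^{p-1}$ regular cells meet $Z$. $\square$

We now describe the procedure for $p\ge2$, $\beta>1$ and $k\ge k_0$, where $k_0$ is a constant fixed below. Put $\Lambda=\Lambda(n,k)$. Let $\rho$ be the largest integer power of $2$ not exceeding $\Lambda^{-1/(\beta-1)}$. Let $L$ be the largest power of $2$ with $L^{p-1}\le k/k_0$, and put $h=\rho/L$. By (1.7),

$$nh^{2\beta}\le C\Lambda^2.\tag{2.4}$$

Partition $[-\rho,\rho)^p$ into cubes called *roots*. These are the $2^p$ cubes of side $h$ forming $[-h,h)^p$, together with the cubes of side $s$ forming $[-2s,2s)^p\setminus[-s,s)^p$, for each dyadic $s$ with $h\le s<\rho$. For dyadic $h\le\ell\le s\le\rho$ define

$$q(s,\ell)=(s/\ell)^{p-1}\Big(\frac{\rho\,\ell}{s\,h}\Big)^{1/2}.$$

Since $p\ge2$, summation of geometric series gives

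$$q(s,\ell)\ge(s/\ell)^{p-1},\qquad\sum_{s,\ell}\frac{(s/\ell)^{p-1}}{q(s,\ell)}\le C,\qquad\sum_{s,\ell}q(s,\ell)\le CL^{p-1}.\tag{2.5}$$

Put $A=p^{\beta/2}$ and $C_1=1+C(4A)$, with $C(\cdot)$ from Lemma 2. Observations are assigned to dyadic subcubes of the roots by three rules.

1. A cube of side $\ell>h$ in a root of side $s$ is *full* once more than $\Lambda^2\ell^{-2\beta}/q(s,\ell)$ observations have been assigned to it. Cubes of side $h$ are never full.
2. A root of side $s$ is *closed* once it has, for some $\ell$, more than $C_1q(s,\ell)$ full cubes of side $\ell$.
3. An observation that falls in a root not yet closed is assigned to the largest dyadic subcube of that root (possibly the root itself) which contains it and is not full. Other observations are not assigned.

The use of dyadic cells of limited capacity resembles the quantile summary of Shrivastava et al. (2004).

For each occupied cube $Q$ we store its position and the first design point $y_Q$ assigned to it. We also store the sums, over the observations assigned to $Q$,

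$$\sum\phi(X_j)\quad(\deg\phi\le2r),\qquad\sum Y_j\phi(X_j)\quad(\deg\phi\le r),\tag{2.6}$$

where $\phi$ runs over the monomials. In addition we run the estimate $\hat m$ of Lemma 1 on all observations. No term is revised once it has been added.

An occupied cube is a root or a child of a full cube. A root has at most $C_1q(s,\ell)+1$ full cubes of side $\ell$. By (2.5), at most $CL^{p-1}$ numbers are stored, with $C$ independent of $k_0$. We take $k_0$ to be this constant.

**THEOREM 2.** *Let $p\ge2$, $\beta>1$ and $k\ge k_0$, and assume (1.1). The procedure stores at most $\min(k,Cn)$ numbers. They determine an estimate $T=\sum w_jY_j$, sequential of order at most $k$, such that for every design*

$$R(T)+\Big(\sum w_j^2\Big)^{1/2}\le C\,\Lambda(n,k)\,\omega_n.$$

**PROOF.** At most $n$ cubes are occupied, so the storage bound is established.

Let $Q$ be an occupied cube of side $\ell$, with $n_Q$ assigned observations. Write $|g|_Q^2=\sum g(X_j)^2$, the sum being over these observations. Let $\mathcal P_Q$ be the Euclidean space of polynomials of degree at most $r$ with the norm $|\cdot|_Q$, modulo those of norm zero. If $P_Qg$ is the Taylor polynomial of $g\in\mathcal H$ at $y_Q$, then

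$$|g-P_Qg|_Q\le E_Q:=A\ell^\beta(n_Q-1)^{1/2}.$$

Let $\Theta$ consist of all $\vartheta=(g,d_0,(d_Q))$ with $g\in\mathcal H$, $|d_0|\le C_0a_*$, $d_Q\in\mathcal P_Q$ and $|d_Q|_Q\le E_Q$. Define

$$G\vartheta=g(0),\qquad F\vartheta=\Big(\frac{g(0)+d_0}{a_*},\ (P_Qg+d_Q)_Q\Big),\qquad\mathbf Z=\Big(\frac{\hat m}{a_*},\ (\Pi_QY)_Q\Big),$$

where $\Pi_QY$ is the least squares polynomial for the observations assigned to $Q$. All these objects are determined by the stored numbers. Given the design, the mean of $\mathbf Z$ is $F\vartheta$ for some $\vartheta\in\Theta$ with first component $m$.

Put $T=w'\mathbf Z$, where $w$ is the minimizer in (1.9). Each observation is assigned to at most one cube, and $\sum\lambda_j^2/a_*^2\le C$. Hence the coefficients of the $Y_j$ in $T$ satisfy $\sum w_j^2\le C|w|^2$. By Lemma A, it remains to prove that

$$|g(0)|\le C\Lambda\omega_n\qquad\text{whenever }\vartheta\in\Theta,\ |F\vartheta|\le1.\tag{2.7}$$

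Take such a $\vartheta$, with $g(0)\ne0$. The first coordinate of $F\vartheta$ gives $|g(0)|\le Ca_*$. If $a_*\ge\rho$, then $a_*\le\rho^{1-\beta}a_*^\beta\le C\Lambda\omega_n$ by Lemma 1, and (2.7) holds.

Otherwise $|g(0)|\le C\rho$. Since $1/\Lambda\le(2\rho)^{\beta-1}$, every term in (2.2) is then at most $C\rho$. Let $\sigma$ be the largest power of $2$ not exceeding $\min(c_0\delta,\rho)$, so that $\sigma\ge c\delta$. We claim that

$$\sum_{j:\,X_j\in[-\sigma,\sigma)^p}g(X_j)^2\le C\Lambda^2.\tag{2.8}$$

Write $F_Q=|P_Qg+d_Q|_Q$. Then

$$\sum_QF_Q^2\le1,\qquad\big|\,|g|_Q-F_Q\big|\le2E_Q.\tag{2.9}$$

By (2.4), the sum of $E_Q^2$ over the cubes of side $h$ is at most $C\Lambda^2$. If $\sigma<h$, every point counted in (2.8) is assigned to a cube of side $h$, and (2.8) follows from (2.9).

Suppose that $\sigma\ge h$. Then $[-\sigma,\sigma)^p$ is a union of roots, and we consider only these. Call a cube of side $\ell$ *low* if it meets $\{|g|\le4A\ell^\beta\}$. For an occupied cube that is not low we have $|g|_Q\ge4A\ell^\beta n_Q^{1/2}\ge4E_Q$, and so

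$$F_Q\ge\tfrac12|g|_Q\ge\ell^\beta n_Q^{1/2}.\tag{2.10}$$

If such a cube is full and lies in a root of side $s$, then $F_Q^2\ge1/q(s,\ell)$. By (2.9), the root has at most $q(s,\ell)$ full cubes of side $\ell$ that are not low. By Lemma 2(b) and (2.5), it has at most $C(4A)q(s,\ell)$ low cubes of that side. Consequently *none of these roots is ever closed*, and every point counted in (2.8) has been assigned.

For a cube of side $\ell>h$, the first and third rules give $E_Q^2\le A^2\Lambda^2/q(s,\ell)$. There are boundedly many roots of each side, so Lemma 2(b), (2.4) and (2.5) yield

$$\sum_{Q\text{ low}}E_Q^2\le C\Lambda^2+C\Lambda^2\sum_{s,\ell}\frac{(s/\ell)^{p-1}}{q(s,\ell)}\le C\Lambda^2.$$

Applying (2.9) to the low cubes and (2.10) to the others proves (2.8).

By (2.8) and Lemma 2(a), the functions $\pm g\,\psi(\cdot/\sigma)/(C\Lambda)$ are admissible in (1.4). This gives (2.7). $\square$

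**COROLLARY.** *Let $p\ge2$, $\beta>1$ and $n\ge2$, and assume (1.2). There is a recursion with at most $Ck_n^*\log n$ bits such that $R(T)\le C\omega_n$ for every design.*

**PROOF.** Take $k=\lceil k_0n^{(p-1)/(2\beta)}\rceil$. Then $\Lambda=1$, and at most $Ck_n^*$ numbers are stored. Round each $X_j$ to a point $X_j'$ of a dyadic grid of mesh of order $1/n$, with $|X_j-X_j'|\le1/n$. Truncate $Y_j$ at $\pm n$ and round it in the same way to $Y_j'$. Round the weights $a_j^{-p}$ up to integers, which does not affect the proof of Lemma 1. Each stored number can now be held exactly in $C\log n$ bits.

Functions in $\mathcal H$ have Lipschitz constant $1$, so the rounding at most doubles $\omega_n$. Moreover $Y_j'=m(X_j')+\varepsilon_j+\varrho_j$, where $E\sum\varrho_j^2\le C$ given the design. The bound on $\sum w_j^2$ in Theorem 2 shows that the $\varrho_j$ add at most $C\omega_n$ to the risk. $\square$

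## 3. Lower bound for linear recursions.

In this section and the next, $p\ge2$ and $\beta>1$. Both lower bounds use designs in which $m(x)$ must be found by extrapolation from a hyperplane. The slope needed for this is revealed only by comparing observations that lie very close together.

Given a large number $\Lambda$ and an integer $K$, put

$$L=\lceil K^{1/(p-1)}\rceil,\quad\rho=\Lambda^{-1/(\beta-1)},\quad h=\rho/L,\quad\Delta=\Lambda n^{-1/2},\quad\gamma=\min(\beta-1,1),\quad t=\Lambda^{-1/\gamma}.$$

We shall require that $\Delta\le h^\beta$, that is,

$$\Lambda^{(2\beta-1)/(\beta-1)}L^\beta\le n^{1/2}.\tag{3.1}$$

This implies $\Delta\le h/\Lambda$ and $\Delta\le\rho^\beta\le t$. In particular $n^{-1/2}\le t/\Lambda$.

Write $y=(u,z)\in R^{p-1}\times R$, and place the origin so that $x=(0,t)$. Choose distinct points $u_1,\dots,u_K$ in $h\{1,\dots,L\}^{p-1}$. Let $\zeta$ be a fixed smooth function of compact support, equal to $z$ near the origin. For $v\in[-2,2]^K$ define

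$$g_v(y)=\theta\Big\{\zeta(y)-\Delta\sum_{i=1}^Kv_i\,\psi\Big(\frac{y-(u_i,0)}h\Big)\Big\}.$$

By (1.8) and (3.1), $g_v\in\mathcal H$ for a small constant $\theta\in(0,1]$. When $\Lambda$ exceeds a constant $\Lambda_0\ge4$,

$$g_v(0)=0,\qquad g_v(x)=\theta t,\qquad g_v(u_i,z)=\theta(z-\Delta v_i)\quad(|z|\le\Delta).\tag{3.2}$$

**LEMMA 3.** *For every $c_1>0$ there are $C$ and $K_0$ with the following property. Assume (3.1), $\Lambda\ge\Lambda_0$ and $K\ge K_0$. If the origin occurs at least $c_1n$ times in the design, then $\omega_n\le Ct$. Suppose in addition that, for at least $c_1K$ indices $i$, two points $(u_i,z_i)$ and $(u_i,z_i')$ with*

$$|z_i|\le\Delta,\qquad|z_i'|\le\Delta,\qquad|z_i-z_i'|\ge\Delta$$

*occur at least $c_1n/K$ times each. Then $\omega_n\le Ct/\Lambda$.*

**PROOF.** Let $g$ be admissible in (1.4). Then $|g(0)|\le Cn^{-1/2}\le Ct/\Lambda$, and the first assertion follows from the Lipschitz property.

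At least $c_1K/2$ of the specified indices contribute at most $2/(c_1K)$ each to $\sum g(X_j)^2$. Call them good. For a good index, $|g|\le Cn^{-1/2}$ at both points. By the mean value theorem, $|\partial_zg|\le C/\Lambda$ somewhere between them. The function $\partial_zg$ is Hölder continuous of order $\gamma$, and $\Delta^\gamma\le t^\gamma=1/\Lambda$. Hence $|\partial_zg(u_i,0)|\le C/\Lambda$ for every good $i$.

Let $P$ be the Taylor polynomial of degree $r-1$ of $u\mapsto\partial_zg(u,0)$ at $0$. On $I=[0,\rho]^{p-1}$ its error is at most $C\rho^{\beta-1}=C/\Lambda$. The cubes $u_i-[0,h]^{p-1}$, for good $i$, occupy a fixed fraction of $I$. Since $|\nabla P|\le C\rho^{-1}\sup_I|P|$ on $I$, we have on these cubes

$$|P|\le C/\Lambda+CL^{-1}\sup_I|P|.$$

The Remez inequality of Brudnyi and Ganzburg (1973) states that the supremum of a polynomial of bounded degree on a cube is at most a constant times its supremum on any measurable subset occupying a fixed fraction of that cube. For $K$, and hence $L$, large enough, it follows that $\sup_I|P|\le C/\Lambda$. Thus $|\partial_zg(0)|\le C/\Lambda$, and

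$$|g(x)|\le|g(0)|+t|\partial_zg(0)|+t^{1+\gamma}\le Ct/\Lambda.\qquad\square$$

The next proof uses the familiar null space argument for the widths of a cube. Here the null vector also determines the later design points.

**THEOREM 3.** *Let $p\ge2$, $\beta>1$, $0<\alpha<1$ and $1\le k\le(1-\alpha)n$, and assume (1.2). For every sequential estimate $T$ of order $k$ there is a nonrandom design for which*

$$R(T)\ge c\,\Lambda(n,k)\,\omega_n,$$

*where $c$ depends only on $p,\beta,\alpha$.*

**PROOF.** Since $R(T)\ge c\,\omega_n$ always holds, we may suppose that $\Lambda(n,k)$, and hence $n$, is large. We may also suppose that $k$ exceeds a large constant, since raising $k$ to that constant changes $\Lambda(n,k)$ by a bounded factor. Put

$$k'=\lfloor\alpha k/4\rfloor,\qquad K=k+k',\qquad N=\lfloor(1-\alpha)n/k\rfloor.$$

Take $\Lambda=c\Lambda(n,k)$, with $c$ so small that (3.1) holds.

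The design begins with $N$ observations at each of the $K$ points $(u_i,0)$. By (1.6), the state after this stage is $H\mu$ plus a linear function of the errors. Here $\mu=(m(u_i,0))_{i\le K}$, and the $k\times K$ matrix $H$ does not depend on the later design points.

Let $v$ be an extreme point of $\{v\in[-1,1]^K:Hv=0\}$. At most $k$ of its coordinates lie in $(-1,1)$. Otherwise a nonzero null vector of $H$ would be supported on those coordinates, and $v$ would not be extreme. We can therefore choose $k'$ indices with $|v_i|=1$. For each of them take $N$ observations at $(u_i,\Delta v_i)$.

So far $(k+2k')N\le(1-\alpha/2)n$ observations have been used. Take all the remaining ones at the origin. Lemma 3 gives $\omega_n\le Ct/\Lambda$.

For $m=\pm g_v$ we have $H\mu=\mp\theta\Delta Hv=0$. By (3.2), $m$ also vanishes at every later design point. Thus $S_n$ has the same distribution under $g_v$ and under $-g_v$. Their values at $x$ are $\pm\theta t$, and so $R(T)\ge\theta t\ge c\Lambda\omega_n$. $\square$

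## 4. Lower bound for arbitrary recursions based on a random sample.

We now let the $X_j$ be independent with a common unknown density, and we allow any rule for updating the state. The same random signs will perturb both the design and the regression function, as in Robins et al. (2009). The signal can then be detected only by relating observations at the same site $u_i$. Diakonikolas et al. (2019) exploit a similar difficulty in testing discrete distributions.

We divide the sample into blocks, as in Shamir (2014). The trace bound in the following lemma is of the kind used by Barnes, Han and Özgür (2020).

**LEMMA 4.** *Let $M$ be a randomized function of $Y\in R^\tau$ taking at most $2^b$ values, and let $Q_\mu$ be its law when $Y\sim N(\mu,I)$. There is a symmetric matrix $\Gamma$, with $0\le\Gamma\le I$ and $\operatorname{tr}\Gamma\le2b$, such that the Kullback–Leibler divergence satisfies*

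$$\mathrm{KL}(Q_\mu\,\|\,Q_0)\le2\mu'\Gamma\mu+2|\mu|^4\qquad(|\mu|\le1).$$

**PROOF.** All expectations are taken under $\mu=0$. Put $\bar Y=E(Y\mid M)$ and $\Gamma=E\bar Y\bar Y'$. Jensen's inequality gives $\Gamma\le I$. If a value of $M$ has probability $\pi>0$, and $\bar y$ is the corresponding value of $\bar Y$, the same inequality gives

$$e^{|\bar y|^2}\le\pi^{-1}Ee^{\bar y'Y}=\pi^{-1}e^{|\bar y|^2/2}.$$

So $|\bar y|^2\le2\log(1/\pi)$. Hence $\operatorname{tr}\Gamma$ is at most twice the entropy of $M$, and so at most $2b$.

The likelihood ratio of $N(\mu,I)$ to $N(0,I)$ is $1+\mu'Y+\varrho$, where $E\varrho^2=e^{|\mu|^2}-1-|\mu|^2\le|\mu|^4$. Conditioning on $M$ shows that the chi-square divergence of $Q_\mu$ from $Q_0$ is at most $2\mu'\Gamma\mu+2|\mu|^4$. This divergence dominates $\mathrm{KL}$. $\square$

**THEOREM 4.** *Let $p\ge2$ and $\beta>1$, assume (1.2), and put*

$$\kappa=\Big\{6+\frac{(p-1)(2\beta-1)}{\beta(\beta-1)}\Big\}^{-1}.$$

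*There is a constant $c$ with the following property. If $1\le b\le ck_n^*$, then for every $b$-bit recursion, with estimate $T$, there are a density $f$ and a function $m\in\mathcal H$ such that, when the $X_j$ are independent with density $f$,*

$$P\Big\{|T-m(x)|\ge c\,(k_n^*/b)^\kappa\,(E\omega_n^2)^{1/2}\Big\}\ge\tfrac13.$$

*The non-sequential estimate $m_n^*$, which does not use $f$, has mean square error at most $2E\omega_n^2$.*

**PROOF.** Let $B\ge9$ be a large absolute constant, and put

$$\Lambda=c_2(k_n^*/b)^\kappa,\qquad\tau=\lceil B\Lambda^2b\rceil,\qquad K=\lceil B\Lambda^2\tau\rceil.$$

For $\Lambda\ge1$ we have $K\le4B^2\Lambda^4b$. By the definition of $\kappa$, a small $c_2$ then ensures both (3.1) and

$$K\Delta^2=K\Lambda^2/n\le1.\tag{4.1}$$

Taking $c$ small makes $\Lambda$ and $K$ as large as required. We first use a discrete design distribution, and smooth it at the end.

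*The distributions.* Let $v\in\{-1,1\}^K$. Let $U_j$ equal $0$ with probability $1/2$, and otherwise be uniform on $\{1,\dots,K\}$. Let $\xi_j$ equal $1$ or $-1$ with probabilities $3/4$ and $1/4$. All these variables are independent. If $U_j=0$, put $W_j=0$ and $X_j=0$. Otherwise put

$$W_j=\xi_jv_{U_j},\qquad X_j=(u_{U_j},\Delta W_j).$$

By (3.2),

$$g_{2v}(X_j)=\theta\Delta\varphi_j,\qquad\text{where }\varphi_j=W_j(1-2\xi_j).$$

Let $P_0$ and $P_1$ denote the joint laws when $v$ is uniformly distributed and $m=0$ or $m=g_{2v}$, respectively.

*The full sample.* Fix $v$. Each of the points $(u_i,\pm\Delta)$ has probability at least $1/(8K)$. By Chebyshev's inequality and (4.1), it occurs fewer than $n/(16K)$ times with probability at most $CK/n\le C/\Lambda^2$. By Markov's inequality, the probability that this happens at more than half of the sites $u_i$ is at most $C/\Lambda^2$. The origin occurs fewer than $n/4$ times with probability at most $C/n$. The two assertions of Lemma 3, together with $\omega_n\le1$, now give

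$$E\omega_n^2\le Ct^2/\Lambda^2+C/n\le Ct^2/\Lambda^2\qquad\text{for every }v.\tag{4.2}$$

*The recursion.* Divide the sample into at most $2n/\tau$ consecutive blocks of length at most $\tau$. Consider one block. Let $M$ be the state at its start, and let $U,W,\xi,\varphi$ be the vectors belonging to it. Given $(M,U,W)$, the state at the end of the block is a randomized function of the responses in the block. Let $\Gamma=\Gamma(M,U,W)$ be the matrix supplied by Lemma 4.

The conditional law of $(U,W)$, given $v$ and the past, is the same under $P_0$ and $P_1$. Also $|\theta\Delta\varphi|^2\le9\tau\Delta^2\le9\tau/K\le1$. Apply the chain rule to the sequence formed by $v$, the block designs and the states at the ends of the blocks. The divergence $\mathcal D$ of the law of $M_n$ under $P_1$ from its law under $P_0$ then satisfies

$$\mathcal D\le\sum_{\text{blocks}}\big\{2\Delta^2E_1\varphi'\Gamma\varphi+162\,\tau^2\Delta^4\big\}.\tag{4.3}$$

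Let $J$ be the set of indices in the block for which $U_j$ is nonzero and occurs only once in the block. Let $\varphi^\circ$ agree with $\varphi$ on $J$ and vanish elsewhere. Since $|\varphi_j|\le3$,

$$E_1|\varphi-\varphi^\circ|^2\le9\tau^2/K.\tag{4.4}$$

Given $U$, the signs $v_{U_j}$, $j\in J$, are independent and uniform, and they do not enter the other coordinates of $W$. Consequently, given $(U,W)$, the variables $\xi_j$, $j\in J$, still have their original product law. Call this law $\nu$. Under $\nu$, with $(U,W)$ fixed, the coordinates of $\varphi^\circ$ are independent, have mean zero, and each range over an interval of length at most $4$.

Fix also $\Gamma$, and let $G$ be an independent standard normal vector. Linearizing the quadratic form as in Hsu, Kakade and Zhang (2012), and using Hoeffding's lemma, we get

$$E_\nu e^{\varphi^{\circ\prime}\Gamma\varphi^\circ/16}=E\,E_\nu e^{G'\Gamma^{1/2}\varphi^\circ/\sqrt8}\le Ee^{G'\Gamma G/4}=\det(I-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2}\le e^b.$$

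Under $P_1$, the mean divergence from $\nu$ of the law of $(\xi_j)_{j\in J}$ given $(M,U,W)$ is the conditional mutual information between $(\xi_j)_{j\in J}$ and $M$ given $(U,W)$. This is at most the entropy of $M$, and hence at most $b$. Now apply the inequality $E_Q\Phi\le\mathrm{KL}(Q\,\|\,\nu)+\log E_\nu e^\Phi$ conditionally on $(M,U,W)$. It gives

$$E_1\varphi^{\circ\prime}\Gamma\varphi^\circ\le32b.$$

Together with (4.4) and $\Gamma\le I$, this shows that $E_1\varphi'\Gamma\varphi\le64b+18\tau^2/K$. By (4.1) and (4.3), with absolute constants $C$,

$$\mathcal D\le C\Lambda^2\Big(\frac b\tau+\frac\tau K\Big)\le\frac CB.$$

Choose $B$ so that $\mathcal D\le1/8$. Pinsker's inequality then gives

$$P_0(T\ge\theta t/2)+P_1(T<\theta t/2)\ge3/4.$$

Hence, for some $v$ and some $m\in\{0,g_{2v}\}$,

$$P\{|T-m(x)|\ge\theta t/2\}\ge3/8.\tag{4.5}$$

*Smoothing.* Let the $V_j$ be independent and uniform on the ball of radius $1/(24\sqrt n)$. Apply the preceding argument to the randomized recursion that passes $(X_j+V_j,Y_j)$ to the given one. Let $f$ be the density of $X_j+V_j$, and note that it vanishes near $x$. Replacing $m(X_j)$ by $m(X_j+V_j)$ in the responses changes the law of the data by at most $1/24$ in total variation. The displacement of the design at most doubles $\omega_n$. The theorem now follows from (4.2) and (4.5). $\square$

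In Theorem 4 the distribution depends on $n$. This dependence can be removed.

**THEOREM 5.** *Let $p\ge2$ and $\beta>1$, and assume (1.2). For each $n$ let $T_n$ be the estimate of a $b_n$-bit recursion, where $b_n=o(k_n^*)$. Then there are one density $f$ and one function $m\in\mathcal H$ such that, for independent $X_j$ with density $f$,*

$$\limsup_{n\to\infty}\frac{E(T_n-m(x))^2}{E\omega_n^2}=\infty,\qquad\text{whereas}\qquad\frac{E(m_n^*-m(x))^2}{E\omega_n^2}\le2\quad\text{for all }n.$$

**PROOF.** We begin with an extension of Theorem 4. Let $0<\pi<1$. Let $F\ge0$ be a function with integral $1-\pi$ that vanishes on a ball about $x$, and let $\|m_0\|\le1-\pi$. Then Theorem 4 holds with a design density of the form $F+\pi\tilde f$ and a regression function of the form $m_0+g$. Here $\|g\|\le\pi$, the density $\tilde f$ vanishes near $x$, and the constants depend also on $\pi$ and on the ball.

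To see this, choose the support of $\zeta$ so small, and $\Lambda$ so large, that all the $g_{2v}$ are supported in the ball. Choose $\theta$ so that their norms are at most $\pi$. Let $P(U_j\ne0)=\pi/2$, which does not affect the bound on $\mathcal D$. In the smoothing step, let the auxiliary recursion move each observation at the origin, with probability $(1-\pi)/(1-\pi/2)$, to a point drawn from $F/(1-\pi)$, in place of adding $V_j$. The function $g_{2v}$ vanishes at both locations. Let the auxiliary recursion also add to each response the value of $m_0$ at the final location, and subtract $m_0(x)$ from the estimate. The origin keeps probability $\pi/2$, so (4.2) holds with a constant depending on $\pi$. This proves the extension.

Now start from $\pi_1=1/2$, $m_0=0$, and any $F_0\ge0$ with integral $1/2$ that vanishes near $x$. At stage $i$, apply the extension to $\pi_i$, $F_{i-1}$ and $m_{i-1}$. Since $k_n^*/b_n\to\infty$, we can choose $n_i>\max(n_{i-1},2)$, $\tilde f_i$ and $g_i$ such that

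$$P\big\{|T_{n_i}-m_i(x)|\ge i\,(E\omega_{n_i}^2)^{1/2}\big\}\ge1/3$$

under the density $F_{i-1}+\pi_i\tilde f_i$ and the regression function $m_i=m_{i-1}+g_i$. Then put

$$\pi_{i+1}=\pi_in_i^{-3},\qquad F_i=F_{i-1}+(\pi_i-\pi_{i+1})\tilde f_i.$$

The limit $f=\lim F_i$ is a density, and $m=\lim m_i$ has norm at most $\sum\pi_i\le1$. They differ from the pair used at stage $i$ by at most $n_i^{-3}$, in total variation and in norm respectively. The two laws of a sample of size $n_i$ are therefore within $2n_i^{-2}$ in total variation. Because $1/n\le\omega_n^2\le1$, it follows that under $(f,m)$ we have $E(T_{n_i}-m(x))^2\ge c\,i^2E\omega_{n_i}^2$ for all large $i$. $\square$

**REMARKS.** 1. The case $p=1$, $\beta>1$ is covered by the construction of Section 2. Take $\Lambda=\rho=1$, let $h$ be the largest power of $2$ not exceeding $n^{-1/(2\beta)}$, and put $q(s,\ell)=(1+\log_2(1/h))^2$. Then (2.4) and the first two relations in (2.5) hold, and the last sum in (2.5) is $O(\log^4n)$. The proof of Theorem 2 gives $R(T)\le C\omega_n$ with $O(\log^4n)$ stored numbers. Thus a bounded loss on all designs needs a power of $n$ sums exactly when $p\ge2$ and $\beta>1$. We have not determined the exact order for $p=1$.

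2. The unfavourable designs of Sections 3 and 4 are concentrated near hyperplanes that miss $x$. The lower bounds therefore do not conflict with the known results for design densities that are smooth and positive at $x$. They show that in multiple regression some restriction on the design is necessary if a few sums are to match the full sample.

3. Theorems 2 and 3 agree up to constants throughout the range $k_0\le k\le(1-\alpha)n$. For random samples, the Corollary and Theorem 4 determine the number of bits needed for a bounded loss only up to a factor $\log n$, and the exponent $\kappa$ is not claimed to be best possible. The upper bounds count what is carried from one observation to the next. They do not count the work of solving the convex problem (1.9) when the estimate is reported.
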